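\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm,algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\algnewcommand\AlgInput{\item[\textbf{Input:}]}
\algnewcommand\AlgOutput{\item[\textbf{Output:}]}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\trk}{\operatorname{trk}}
\newcommand{\mw}{\operatorname{mw}}
\newcommand{\cc}{\operatorname{cc}}

\title{Lower bounds for the size of CSR expansions of max-plus matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CSR expansion writes all powers of an $n$-by-$n$ max-plus matrix, from some threshold on, as a sum of periodic terms with linear growth. Its size is the total order of its permutation matrices. Using the characteristic polynomial, Nishida obtained an expansion with size at most $n$ and threshold $2n^{2}$ in $O(n(m+n\log n))$ operations, where $m$ is the number of finite entries. We ask how far the size can be reduced for a given matrix. For any $T$, we compute with the same complexity a lower bound for the size of all expansions with threshold $T$, together with an expansion that has exactly this size and threshold $2T+4n^{2}$. We then show that the factor $2$ is a sharp boundary. Unless $\mathrm{P}=\mathrm{NP}$, for any fixed $\delta>0$, no polynomial-time algorithm finds an expansion with threshold $2T-1$ whose size is within a factor $n^{1-\delta}$ of the minimum for threshold $T$, even when $T=2n^{2}$. The proof compresses a lexicographic graph power by a tree code. We also construct matrices for which the characteristic polynomial yields $n$ terms, none of which can be deleted, although size $O(\log n)$ suffices at the same threshold.
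\end{abstract}

{\it Keywords}: max-plus algebra, CSR expansion, characteristic polynomial, factor rank, hardness of approximation, tree code

{\it 2020MSC}: 15A80, 68Q17, 93C65

\section{Introduction}

In max-plus algebra, one computes in $\Rmax=\mathbb{R}\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, using the operations
\begin{align*}
  a\oplus b=\max(a,b),\qquad a\otimes b=a+b.
\end{align*}
They induce sums and products of matrices in the usual way. The evolution of a discrete event system $\bm{x}(t)=A\otimes\bm{x}(t-1)$ is governed by the powers of $A\in\Rmax^{n\times n}$, so a short description of these powers is desirable.

The powers of an irreducible matrix eventually become periodic up to linear growth~\cite{Cohen1985}, but the time this takes cannot be bounded in terms of $n$. Nachtigall~\cite{Nachtigall1997} removed the dependence on the entries by allowing several growth rates. Sergeev and Schneider~\cite{Sergeev2012} put his result in the form of the CSR expansion
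\begin{align}
  A^{\otimes t}=\bigoplus_{s=1}^{r}\mu_{s}^{\otimes t}\otimes C_{s}\otimes S_{s}^{\otimes t}\otimes R_{s},\qquad t\ge T. \label{eq:csr}
\end{align}
We take each $S_{s}$ to be a permutation matrix, and call the sum of their orders the size of the expansion. The size governs both the storage and the cost of evaluating an entry of $A^{\otimes t}$. Nishida~\cite{Nishida2023} showed that the growth rates $\mu_{s}$ can be chosen among the roots of the characteristic polynomial. This led to an $O(n(m+n\log n))$ algorithm for an expansion with size at most $n$ and threshold $T=2n^{2}$, where $m$ is the number of finite entries of $A$. He also pointed out that both the number of terms and the threshold depend on the scheme used to construct the expansion.

The threshold has been studied in detail. Merlet, Nowak and Sergeev~\cite{Merlet2014} proved the optimal bound $(n-1)^{2}+1$, which was refined in~\cite{KCP2021}. Concerning the size, the closest results are those on ranks of powers. Guillon et al.~\cite{Guillon2015} showed that the various ranks of max-plus matrices agree in the limit of large powers, and that their common value is computable in polynomial time. Izhakian and Merlet~\cite{Izhakian2018} used CSR expansions to prove that the factor rank of $A^{\otimes t}$ is at most the tropical rank of $A$ when $t\ge(n-1)^{2}+1$. The factor rank of a single matrix is hard to compute~\cite{Shitov2014} and, already in the Boolean case, hard to approximate~\cite{Chalermsook2014}. For a scalar sequence given by a unary weighted automaton, the related problem of minimizing registers is coNP-complete~\cite{Almagor2026}. To our knowledge, the minimum size of \eqref{eq:csr} for a given matrix and a given threshold has not been investigated.

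In this study, we denote this minimum by $\kappa_{T}(A)$ and determine by what factor the threshold must be relaxed to reach it efficiently. We first prune Nishida's expansion, without increasing the complexity of his algorithm, to an expansion with threshold $2T+4n^{2}$. Its size is at most the factor rank of $A^{\otimes T}$, and hence at most $\kappa_{T}(A)$. Our main result is that no comparable guarantee is possible below $2T$. Unless $\mathrm{P}=\mathrm{NP}$, matrices with $\kappa_{T}(A)\le n^{\delta}$ cannot be distinguished in polynomial time from those with $\kappa_{2T-1}(A)\ge n^{1-\delta}$. Here, $0<\delta<1/2$ is fixed, and $T\ge 2n$ is any efficiently computable function of $n$. Thus, the trivial approximation ratio $n$ is essentially the best one until the threshold is doubled, and the ratio drops to $1$ after $O(n^{2})$ further steps. We also show, without any complexity assumption, that the factor $2$ is optimal in the comparison with the factor rank.

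Section 2 collects basic facts on graphs, characteristic polynomials and ranks. Section 3 reviews Nishida's expansion in the form that we need. Our results are proved in Sections 4.1, 4.2 and 4.3, and illustrated in Section 4.4. Section 5 closes with open questions.

\section{Preliminaries on max-plus algebra}

We write $[A]_{ij}$ for the $(i,j)$ entry of $A$. Inequalities between matrices are entrywise, and the maximum of the empty set is $\varepsilon$. A permutation matrix has one $0$ in each row and each column, and $\varepsilon$ elsewhere.

\subsection{Max-plus matrices and graphs}

The digraph $\mathcal{G}(A)$ of $A\in\Rmax^{n\times n}$ has node set $N=\{1,\dots,n\}$ and an arc $(i,j)$ of weight $[A]_{ij}$ for each finite entry. The subgraph induced by $X\subset N$ is denoted by $\mathcal{G}(X)$. A path may repeat nodes and may have length $0$. We write $\ell(\mathcal{P})$ and $w(\mathcal{P})$ for the length and weight of a path $\mathcal{P}$, so that $[A^{\otimes t}]_{ij}$ is the largest weight of an $i$-$j$ path of length $t$. For $\mu\in\mathbb{R}$, we put
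\begin{align*}
  w_{\mu}(\mathcal{P})=w(\mathcal{P})-\mu\,\ell(\mathcal{P}).
\end{align*}
A circuit $\mathcal{C}$ is a closed path of positive length, and its mean weight is $\mw(\mathcal{C})=w(\mathcal{C})/\ell(\mathcal{C})$. It is elementary if its only repeated node is the common start and end. The arcs of any circuit can be partitioned into elementary circuits.

The following shortening argument is standard; sharper versions can be found in~\cite{Merlet2014}.

\begin{lemma}\label{lem:short}
Suppose that all circuits in $\mathcal{G}(X)$ have mean weight at most $\mu$, and let $1\le\ell\le n$. For every $i$-$j$ path $\mathcal{P}$ in $\mathcal{G}(X)$ through a node $v$, there is an $i$-$j$ path $\mathcal{P}'$ in $\mathcal{G}(X)$ through $v$ such that
\begin{align*}
  \ell(\mathcal{P}')<2n^{2},\qquad \ell(\mathcal{P}')\equiv\ell(\mathcal{P})\pmod{\ell},\qquad w_{\mu}(\mathcal{P}')\ge w_{\mu}(\mathcal{P}).
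\end{align*}
\end{lemma}

\begin{proof}
Cut $\mathcal{P}$ into two parts at an occurrence of $v$. Whenever one part has the same node at two positions that are congruent modulo $\ell$, delete the circuit between them. This preserves the ends of the part and its length modulo $\ell$, and does not decrease $w_{\mu}$. When no deletion is possible, each part has at most $n\ell$ positions, and thus has length less than $n^{2}$.
\end{proof}

\subsection{Characteristic polynomials}

The determinant of a square matrix $B$ is $\det B=\max_{\pi}\sum_{i}[B]_{i\pi(i)}$, where $\pi$ runs over all permutations. The characteristic polynomial of $A$ is $\chi_{A}(\lambda)=\det(A\oplus\lambda\otimes I_{n})$, where $I_{n}$ is the max-plus unit matrix. A multi-circuit is a possibly empty set of disjoint elementary circuits. Extending $w_{\lambda}$ additively, we have $\chi_{A}(\lambda)=n\lambda+\max_{\mathfrak{C}}w_{\lambda}(\mathfrak{C})$, where $\mathfrak{C}$ runs over all multi-circuits.

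The breakpoints $\lambda_{1}>\dots>\lambda_{p}$ of this piecewise linear function are the finite roots of $\chi_{A}$. Put $\lambda_{0}=+\infty$ and $\lambda_{p+1}=-\infty$. A maximal multi-circuit sequence (MMCS) is a sequence $\mathfrak{C}_{0}=\emptyset,\mathfrak{C}_{1},\dots,\mathfrak{C}_{p}$ such that $\mathfrak{C}_{k}$ maximizes $w_{\lambda}$ for all real $\lambda$ with $\lambda_{k+1}\le\lambda\le\lambda_{k}$. The algorithm of Gassner and Klinz~\cite{Gassner2010} finds one in $O(n(m+n\log n))$ operations.

\subsection{Ranks of matrices}

The factor rank $\rk(B)$ is the least inner dimension of a factorization $B=F\otimes G$. The tropical rank $\trk(B)$ is the largest order of a square submatrix whose determinant is finite and attained by exactly one permutation. It is known that $\trk(B)\le\rk(B)$~\cite{Develin2005}. We bound the factor rank by the usual fooling set argument.

\begin{lemma}\label{lem:fool}
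The positions of the finite entries of $B$ can be colored with $\rk(B)$ colors so that any two positions $(i,j)$ and $(i',j')$ of the same color satisfy
\begin{align*}
  [B]_{ij'}+[B]_{i'j}\ge[B]_{ij}+[B]_{i'j'}.
\end{align*}
\end{lemma}

\begin{proof}
Take a factorization $B=F\otimes G$ with inner dimension $\rk(B)$, and give $(i,j)$ a color $k$ such that $[B]_{ij}=[F]_{ik}+[G]_{kj}$. If $(i',j')$ also has color $k$, we add the inequalities $[B]_{ij'}\ge[F]_{ik}+[G]_{kj'}$ and $[B]_{i'j}\ge[F]_{i'k}+[G]_{kj}$.
\end{proof}

\section{CSR decomposition}

Since our lower bounds should apply to every scheme, we place no restriction on where the terms come from.

\begin{definition}
Let $T$ be a positive integer. A CSR expansion of $A\in\Rmax^{n\times n}$ with threshold $T$ is an identity \eqref{eq:csr} in which $\mu_{s}\in\mathbb{R}$, $C_{s}\in\Rmax^{n\times n_{s}}$, $R_{s}\in\Rmax^{n_{s}\times n}$, and $S_{s}$ is a permutation matrix of order $n_{s}$. Its size is $\sum_{s}n_{s}$. The minimum size is denoted by $\kappa_{T}(A)$, which is $\infty$ if there is no such expansion.
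\end{definition}

Clearly, $\kappa_{T}(A)$ is non-increasing in $T$, and
\begin{align}
  \rk(A^{\otimes t})\le\kappa_{T}(A),\qquad t\ge T. \label{eq:rank}
\end{align}
Without changing the size, we can merge terms with equal growth rates, or split terms until every $S_{s}$ is a cyclic permutation. For this reason, we count the size rather than the number of terms. When $S_{s}$ is cyclic, each entry of the $s$th term is the sum of $\mu_{s}t$ and a function of $t\bmod n_{s}$.

We now recall the expansion of~\cite{Nishida2023}. The results in this section are essentially contained in that paper. We include proofs because we need the refinement in Proposition~\ref{prop:csr}(c).

List the elementary circuits of $\mathfrak{C}_{1}$, then those of $\mathfrak{C}_{2}$, and so on, as $\mathcal{D}_{1},\dots,\mathcal{D}_{M}$. For $1\le a\le M+1$, let $X_{a}$ be the set of nodes lying on none of $\mathcal{D}_{1},\dots,\mathcal{D}_{a-1}$. The circuit $\mathcal{D}_{a}$ is quasi-critical if all its nodes are in $X_{a}$.

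\begin{lemma}\label{lem:mmcs}
For $a\le M$, all circuits in $\mathcal{G}(X_{a})$ have mean weight at most $\mw(\mathcal{D}_{a})$. If $\mathcal{D}_{a}$ is quasi-critical, then $\mw(\mathcal{D}_{a})$ is a root of $\chi_{A}$. The graph $\mathcal{G}(X_{M+1})$ has no circuit.
\end{lemma}

\begin{proof}
Suppose that $\mathcal{D}_{a}$ is taken from $\mathfrak{C}_{k}$. Both $\mathfrak{C}_{k-1}$ and $\mathfrak{C}_{k}$ maximize $w_{\lambda_{k}}$. We may remove $\mathcal{D}_{a}$ from $\mathfrak{C}_{k}$, so $\mw(\mathcal{D}_{a})\ge\lambda_{k}$. We may add any elementary circuit of $\mathcal{G}(X_{a})$ to $\mathfrak{C}_{k-1}$, so its mean weight is at most $\lambda_{k}$. This proves the first two assertions. An elementary circuit of $\mathcal{G}(X_{M+1})$ could be added to $\mathfrak{C}_{p}$, which would increase $w_{\lambda}$ for sufficiently small $\lambda$.
\end{proof}

Let $\mathcal{C}_{s}=\mathcal{D}_{a(s)}$, where $a(1)<\dots<a(r)$, be the quasi-critical circuits. We put $V_{s}=X_{a(s)}$, $\ell_{s}=\ell(\mathcal{C}_{s})$ and $\mu_{s}=\mw(\mathcal{C}_{s})$. For $s'<s$, the circuit $\mathcal{C}_{s'}$ is disjoint from $V_{s}$, and $\mu_{s'}\ge\mu_{s}$ by Lemma~\ref{lem:mmcs}. In particular, $\sum_{s}\ell_{s}\le n$.

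Fix a node $v_{s}$ of $\mathcal{C}_{s}$. Consider the circuits in $\mathcal{G}(V_{s})$ that pass through $v_{s}$ and have mean weight $\mu_{s}$, and let $\gamma_{s}$ be the greatest common divisor of their lengths. Then $\gamma_{s}$ divides $\ell_{s}$. Since these lengths are closed under addition, their residues modulo $\ell_{s}$ are exactly the multiples of $\gamma_{s}$.

For $k\in\mathbb{Z}/\gamma_{s}\mathbb{Z}$, let $[C_{s}]_{ik}$ be the maximum of $w_{\mu_{s}}$ over the $i$-$v_{s}$ paths in $\mathcal{G}(V_{s})$ of length $-k$ modulo $\gamma_{s}$. Let $[R_{s}]_{kj}$ be the same maximum over the $v_{s}$-$j$ paths of length $k$ modulo $\gamma_{s}$. These maxima exist by Lemma~\ref{lem:short}. Let $S_{s}$ be the permutation matrix with $[S_{s}]_{k,k+1}=0$, and set
\begin{align*}
  W_{s}^{t}=\mu_{s}^{\otimes t}\otimes C_{s}\otimes S_{s}^{\otimes t}\otimes R_{s}.
\end{align*}
Then
\begin{align}
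  [W_{s}^{t}]_{ij}=\mu_{s}t+\max_{\mathcal{P}}w_{\mu_{s}}(\mathcal{P}), \label{eq:term}
\end{align}
where $\mathcal{P}$ runs over the $i$-$j$ paths in $\mathcal{G}(V_{s})$ that meet $\mathcal{C}_{s}$ and have length $t$ modulo $\ell_{s}$. Indeed, the definition gives the maximum over paths through $v_{s}$ of length $t$ modulo $\gamma_{s}$, and we can pass between the two families by inserting circuits on which $w_{\mu_{s}}$ vanishes. By Lemma~\ref{lem:short}, a finite maximum in \eqref{eq:term} is attained by a path through $v_{s}$ of length less than $2n^{2}$. We call it a short maximizer.

\begin{proposition}\label{prop:csr}
The following statements hold for $t\ge2n^{2}$.
\begin{enumerate}[(a)]
\item A finite entry $[W_{s}^{t}]_{ij}$ is the weight of an $i$-$j$ path of length $t$ through $v_{s}$.
\item $A^{\otimes t}=\bigoplus_{s=1}^{r}W_{s}^{t}$.
\item $\bigoplus_{s'<s}[W_{s'}^{t}]_{ij}$ is the largest weight of an $i$-$j$ path of length $t$ that has a node outside $V_{s}$.
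\end{enumerate}
\end{proposition}

\begin{proof}
For (a), insert copies of $\mathcal{C}_{s}$ into a short maximizer.

Next, let $\mathcal{P}$ be an $i$-$j$ path of length $t$ that meets $\mathcal{D}_{a}$. We claim that $w(\mathcal{P})\le[W_{s}^{t}]_{ij}$ for some $s$ with $a(s)\le a$. By induction on $a$, we may assume that $\mathcal{P}$ lies in $\mathcal{G}(X_{a})$. If $\mathcal{D}_{a}$ is quasi-critical, the claim follows from \eqref{eq:term}. Otherwise, apply Lemma~\ref{lem:short} with $\mu=\mw(\mathcal{D}_{a})$, $\ell=\ell(\mathcal{D}_{a})$, and a common node $v$ of $\mathcal{P}$ and $\mathcal{D}_{a}$. The resulting path is shorter than $t$, so we restore the length $t$ by inserting at least one copy of $\mathcal{D}_{a}$. The new path has weight at least $w(\mathcal{P})$ and meets an earlier circuit of the list. The induction hypothesis now proves the claim.

Every path of length $t$ contains a circuit, and hence meets some $\mathcal{D}_{a}$ by Lemma~\ref{lem:mmcs}. Thus, the claim and (a) give (b). A path has a node outside $V_{s}$ exactly when it meets some $\mathcal{D}_{a}$ with $a<a(s)$. Since $v_{s'}\notin V_{s}$ for $s'<s$, they also give (c).
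\end{proof}

The algorithm of~\cite[Sections 4.1--4.3]{Nishida2023} computes, for all $s$ and all residues modulo $\ell_{s}$, the maxima of $w_{\mu_{s}}$ over paths in $\mathcal{G}(V_{s})$ between $v_{s}$ and each node, in both directions. It takes $O(n(m+n\log n))$ operations in total. From these data, $\gamma_{s}$ is the least positive $k$ for which the maximum over $v_{s}$-$v_{s}$ paths of length $k$ modulo $\ell_{s}$ is $0$. The matrices $C_{s}$ and $R_{s}$ are then obtained in $O(n\ell_{s})$ operations. Hence, all terms $W_{s}^{t}$ are available with the same total complexity.

\section{Our results}

Our results consist of three parts, which are treated in the next three subsections.
\begin{enumerate}
\item Testing one entry of each term $W_{s}^{t}$ gives a lower bound for $\rk(A^{\otimes T})$, and hence for $\kappa_{T}(A)$. The terms that survive the test attain this bound with threshold $2T+4n^{2}$.
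\item There are matrices with $\rk(A^{\otimes T})=O(\log n)$ for which every expansion with threshold $2T-n$ has size at least $n-O(\log n)$.
\item Unless $\mathrm{P}=\mathrm{NP}$, an approximation of $\kappa_{T}(A)$ within a factor $n^{1-\delta}$ cannot be achieved in polynomial time, even if the threshold is relaxed to $2T-1$.
\end{enumerate}

\subsection{Lower bound based on pruning the expansion}

Fix integers $T\ge1$ and $b\ge2$, and put $\theta=b(T+n^{2})$. The main case is $b=2$. Algorithm~\ref{alg:prune} selects a set $K$ of terms.

\begin{algorithm}
\caption{Pruning}\label{alg:prune}
\begin{algorithmic}
\AlgInput{The terms $W_{1}^{t},\dots,W_{r}^{t}$ of Section 3 and the integer $\theta$}
\AlgOutput{A subset $K$ of $\{1,\dots,r\}$}
\State{Set $K:=\emptyset$}
\For{$s=1,2,\dots,r$}
\State{Let $\theta_{s}$ be the least multiple of $\ell_{s}$ with $\theta_{s}\ge\theta$}
\If{$\bigoplus_{s'<s}[W_{s'}^{\theta_{s}}]_{v_{s}v_{s}}<\mu_{s}\theta_{s}$}
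\State{Update $K:=K\cup\{s\}$}
\EndIf
\EndFor
\State\Return $K$
\end{algorithmic}
\end{algorithm}

An entry of $W_{s'}^{t}$ is evaluated in $O(\gamma_{s'})$ operations, where an integer division with remainder counts as one operation. Since $\sum_{s'}\gamma_{s'}\le n$, Algorithm~\ref{alg:prune} takes $O(n^{2})$ operations.

We call a circuit a \emph{detour} for $s$ if it meets $\mathcal{C}_{s}$, has a node outside $V_{s}$, has length divisible by $\ell_{s}$, and has mean weight at least $\mu_{s}$.

\begin{lemma}\label{lem:detour}
If $s\in K$, then there is no detour for $s$ of length less than $\theta$. Moreover, $A^{\otimes t}=\bigoplus_{s\in K}W_{s}^{t}$ for all $t\ge\theta+2n^{2}$.
\end{lemma}

\begin{proof}
Since $\theta_{s}\ge2n^{2}$, Proposition~\ref{prop:csr}(c) shows that $s\notin K$ if and only if there is a detour for $s$ of length $\theta_{s}$ through $v_{s}$. A detour of length less than $\theta$ becomes such a detour when we insert a suitable positive number of copies of $\mathcal{C}_{s}$. This proves the first assertion.

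Let $s\notin K$ and $t\ge\theta+2n^{2}$, and let $\mathcal{P}$ be a short maximizer for a finite entry $[W_{s}^{t}]_{ij}$. The number $t-\ell(\mathcal{P})$ is a multiple of $\ell_{s}$ exceeding $\theta$, so it is at least $\theta_{s}$. At $v_{s}$, insert a detour of length $\theta_{s}$ and then copies of $\mathcal{C}_{s}$ until the length is $t$. The resulting path has a node outside $V_{s}$ and weight at least $[W_{s}^{t}]_{ij}$. Hence $W_{s}^{t}\le\bigoplus_{s'<s}W_{s'}^{t}$ by Proposition~\ref{prop:csr}(c). By induction on $s$, every $W_{s}^{t}$ is at most $\bigoplus_{s'\in K}W_{s'}^{t}$, and the second assertion follows from Proposition~\ref{prop:csr}(b).
\end{proof}

Let $x_{s}(k)$ be the node reached from $v_{s}$ after $k$ steps along $\mathcal{C}_{s}$. We mark the positions
\begin{align*}
  (x_{s}(k),\,x_{s}(k+T)),\qquad s\in K,\quad 0\le k<\gamma_{s},
\end{align*}
of $A^{\otimes T}$. There are $\sum_{s\in K}\gamma_{s}$ marked positions. They lie in distinct rows and distinct columns, and their entries are finite.

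\begin{proposition}\label{prop:marked}
Let $(i_{1},j_{1}),\dots,(i_{e},j_{e})$ be distinct marked positions, where $2\le e\le b$. With subscripts taken modulo $e$, we have
\begin{align*}
  \sum_{\nu=1}^{e}[A^{\otimes T}]_{i_{\nu}j_{\nu+1}}<\sum_{\nu=1}^{e}[A^{\otimes T}]_{i_{\nu}j_{\nu}}.
\end{align*}
\end{proposition}

\begin{proof}
Write $i_{\nu}=x_{s_{\nu}}(k_{\nu})$ with $0\le k_{\nu}<\gamma_{s_{\nu}}$, and put $s=\max_{\nu}s_{\nu}$. Let $\mathcal{Q}_{\nu}$ be the $i_{\nu}$-$j_{\nu}$ path of length $T$ along $\mathcal{C}_{s_{\nu}}$. If the inequality fails, there are $i_{\nu}$-$j_{\nu+1}$ paths $\mathcal{P}_{\nu}$ of length $T$ such that $\sum_{\nu}w(\mathcal{P}_{\nu})\ge\sum_{\nu}w(\mathcal{Q}_{\nu})$.

Choose a common multiple $L_{\nu}$ of $\ell_{s}$ and $\ell_{s_{\nu}}$ with $T\le L_{\nu}<T+n^{2}$. Let $\mathcal{R}_{\nu}$ be the $j_{\nu}$-$i_{\nu}$ path of length $L_{\nu}-T$ along $\mathcal{C}_{s_{\nu}}$, and form the circuit
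\begin{align*}
  \mathcal{Z}=\mathcal{P}_{1}\mathcal{R}_{2}\,\mathcal{P}_{2}\mathcal{R}_{3}\cdots\mathcal{P}_{e}\mathcal{R}_{1}.
\end{align*}
It meets $\mathcal{C}_{s}$, and its length $\sum_{\nu}L_{\nu}$ is a multiple of $\ell_{s}$ less than $\theta$. Furthermore,
\begin{align*}
  w(\mathcal{Z})\ge\sum_{\nu}\bigl(w(\mathcal{Q}_{\nu})+w(\mathcal{R}_{\nu})\bigr)=\sum_{\nu}\mu_{s_{\nu}}L_{\nu}\ge\mu_{s}\ell(\mathcal{Z}).
\end{align*}
By Lemma~\ref{lem:detour}, $\mathcal{Z}$ is not a detour for $s$, so it lies in $\mathcal{G}(V_{s})$. As it contains every $i_{\nu}$, we obtain $s_{\nu}=s$ for all $\nu$.

Close each $i_{\nu}$-$i_{\nu+1}$ path $\mathcal{P}_{\nu}\mathcal{R}_{\nu+1}$ to a circuit $\mathcal{Z}_{\nu}$ by going from $i_{\nu+1}$ to $i_{\nu}$ along $\mathcal{C}_{s}$. Concatenated in reverse order, these $e$ closing paths wind around $\mathcal{C}_{s}$ a whole number of times. Therefore, $\sum_{\nu}w_{\mu_{s}}(\mathcal{Z}_{\nu})=w_{\mu_{s}}(\mathcal{Z})\ge0$. Each summand is non-positive by Lemma~\ref{lem:mmcs}, so all of them vanish. After inserting one copy of $\mathcal{C}_{s}$, the circuit $\mathcal{Z}_{1}$ passes through $v_{s}$, and hence its length is divisible by $\gamma_{s}$. This length is $k_{1}-k_{2}$ modulo $\ell_{s}$. Thus $k_{1}=k_{2}$, although the positions are distinct.
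\end{proof}

\begin{theorem}\label{thm:prune}
Let $A\in\Rmax^{n\times n}$ have $m$ finite entries, and let $T\ge1$. In $O(n(m+n\log n))$ operations, we can compute a CSR expansion of $A$ with threshold $2T+4n^{2}$ whose size is at most $\rk(A^{\otimes T})$ and whose growth rates are roots of $\chi_{A}$. In particular,
\begin{align}
  \kappa_{2T+4n^{2}}(A)\le\rk(A^{\otimes T})\le\kappa_{T}(A). \label{eq:double}
\end{align}
\end{theorem}

\begin{proof}
Take $b=2$ and the expansion in Lemma~\ref{lem:detour}. By Proposition~\ref{prop:marked}, all marked positions receive different colors in Lemma~\ref{lem:fool}. Hence $\sum_{s\in K}\gamma_{s}\le\rk(A^{\otimes T})$. The second inequality in \eqref{eq:double} is \eqref{eq:rank}.
\end{proof}

\begin{corollary}\label{cor:trop}
If $\rho=\trk(A^{\otimes T})$, then $A$ has a CSR expansion with size at most $\rho$ and threshold $(\rho+1)T+(\rho+3)n^{2}$.
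\end{corollary}

\begin{proof}
If $\rho=0$, the empty sum is such an expansion. Otherwise, take $b=\rho+1$. If there were $\rho+1$ marked positions, consider the submatrix having them on its diagonal. Applying Proposition~\ref{prop:marked} to the cycles of a permutation, we see that only the identity attains its determinant. This contradicts the definition of $\rho$.
\end{proof}

\begin{remark}
Applied to $A^{\otimes T}$, the theorem of Izhakian and Merlet~\cite[Theorem 2.20]{Izhakian2018} gives $\rk(A^{\otimes t})\le\trk(A^{\otimes T})$ for $t\ge((n-1)^{2}+1)T$. At the cost of an additive term independent of $T$, Corollary~\ref{cor:trop} makes the coefficient of $T$ linear in $n$.

This order cannot be improved. For even $n\ge4$ and $T\ge2$, take a circuit on $n$ nodes and attach loops of weights $0$ and $-1$ alternately. The arcs of the circuit have weight $-T$ if they leave a node with a negative loop, and $0$ otherwise. A circuit that is not a repeated loop has weight at most $-nT/2$. Hence $\det A^{\otimes T}=-nT/2$. This value is attained both by the identity and by cyclically shifting the nodes with negative loops, so $\trk(A^{\otimes T})<n$. On the other hand, Lemma~\ref{lem:fool} applied to the diagonal gives $\rk(A^{\otimes t})=n$ for $t<nT/4$.
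\end{remark}

\subsection{Optimality of the factor two}

The term $4n^{2}$ in \eqref{eq:double} has the correct order for a known reason. For Wielandt's $(0,\varepsilon)$-matrix~\cite{Wielandt1950}, the power with exponent $(n-1)^{2}$ has an entry $\varepsilon$ and no later power does. Since the positions of $\varepsilon$ on the right-hand side of \eqref{eq:csr} are periodic in $t$, there is no expansion with threshold $(n-1)^{2}$. We now turn to the coefficient of $T$.

Let $\Gamma$ be a simple undirected graph with vertex set $V$, and let $\cc(\Gamma)$ be the least number of cliques that cover $V$. A \emph{rectangle cover} of $\Gamma$ is a family $(Y_{u},Z_{u})_{u\in U}$ of pairs of subsets of $V$ such that $\bigcup_{u}Y_{u}\times Z_{u}$ is exactly the set of ordered pairs of adjacent vertices. Given such a cover and an integer $T$, we define a matrix $A(\Gamma,T)$ of order $n=|U|+|V|$. Its graph has node set $U\sqcup V$ and the following arcs:
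\begin{itemize}
\item a loop of weight $0$ at each $u\in U$, and a loop of weight $-1$ at each $v\in V$;
\item an arc $(v,u)$ of weight $-T$ for each $v\in Y_{u}$;
\item an arc $(u,v)$ of weight $0$ for each $v\in Z_{u}$.
\end{itemize}
If a path from $v\in V$ to $v'\in V$ uses exactly one arc from $V$ to $U$, then $v$ and $v'$ are adjacent in $\Gamma$. This gives the following property.
\begin{itemize}
\item[($*$)] If $v,v'\in V$ are equal or non-adjacent, then every $v$-$v'$ path that meets $U$ has weight at most $-2T$.
\end{itemize}

\begin{proposition}\label{prop:graph}
If $T\ge2n$ and $A=A(\Gamma,T)$, then
\begin{align*}
  \cc(\Gamma)\le\rk(A^{\otimes(2T-1)})\le\kappa_{2T-1}(A)\le\kappa_{T}(A)\le\cc(\Gamma)+|U|.
\end{align*}
\end{proposition}

\begin{proof}
Let $t=2T-1$. For distinct non-adjacent $v,v'\in V$, property ($*$) gives
\begin{align*}
  [A^{\otimes t}]_{vv'}+[A^{\otimes t}]_{v'v}\le-4T<-2t\le[A^{\otimes t}]_{vv}+[A^{\otimes t}]_{v'v'}.
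\end{align*}
Thus, in Lemma~\ref{lem:fool}, the vertices whose diagonal positions have a given color form a clique. This proves the first inequality. The second is \eqref{eq:rank}, and the third is monotonicity.

For the last inequality, let $t\ge T$. As no arc has positive weight, the largest weight $a^{*}_{ij}$ of an $i$-$j$ path, if finite, is attained with length less than $n$. By using the loop at $u\in U$, we see that the largest weight of an $i$-$j$ path of length $t$ through $u$ is $a^{*}_{iu}+a^{*}_{uj}$. For each $u$, this is a term with size $1$ and growth rate $0$.

The paths avoiding $U$ are repeated loops, and they contribute $-t$ to the entries $(v,v)$ with $v\in V$. Cover $V$ by $\cc(\Gamma)$ cliques. For each clique $Q$, take the term with size $1$ and growth rate $-1$ whose entries are $-t$ on $Q\times Q$ and $\varepsilon$ elsewhere. These terms account for all the repeated loops. They do not exceed $A^{\otimes t}$, because $[A^{\otimes t}]_{vv'}\ge-T\ge-t$ for adjacent $v$ and $v'$.
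\end{proof}

Let $\Gamma_{d}$ be the complete graph on $V=\{0,1\}^{d}$. We equip it with the cover by the $2d$ rectangles
\begin{align*}
  \{v\mid v_{j}=y\}\times\{v\mid v_{j}\ne y\},\qquad 1\le j\le d,\quad y\in\{0,1\}.
\end{align*}

\begin{theorem}\label{thm:two}
Let $d\ge1$, $n=2^{d}+2d$ and $T\ge2n$. There is a matrix $A\in\Rmax^{n\times n}$ such that
\begin{align*}
  \rk(A^{\otimes T})\le2d+1\qquad\text{and}\qquad\kappa_{2T-n}(A)\ge n-2d.
\end{align*}
\end{theorem}

\begin{proof}
In $A(\Gamma_{d},T)$, replace the weights of the loops at the nodes $v\in V$ by distinct numbers $\alpha_{v}\in[-1-1/(2T),-1]$. As in the previous proof, the paths of length $T$ that meet $U$ are described by $2d$ matrices of factor rank $1$. One more such matrix accounts for the remaining paths. It has the entry $\alpha_{v}T$ at each $(v,v')\in V\times V$ and $\varepsilon$ elsewhere, and it does not exceed $A^{\otimes T}$ because $\alpha_{v}T\le-T$. Hence $\rk(A^{\otimes T})\le2d+1$.

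For $t\le2T-1$, we have $\alpha_{v}t>-2T$, so ($*$) gives $[A^{\otimes t}]_{vv}=\alpha_{v}t$. Consider an expansion with threshold $2T-n$ in which all permutations are cyclic. We may assume that its size is less than $n$. Fix $v\in V$. To each of the $n$ exponents $t=2T-n,\dots,2T-1$, assign a term $s$ attaining $[A^{\otimes t}]_{vv}$ and the residue $t\bmod n_{s}$. Two exponents receive the same term and the same residue, so the growth rate of that term is $\alpha_{v}$. Therefore, the expansion has at least $2^{d}=n-2d$ different growth rates.
\end{proof}

Since $T$ can be arbitrarily large for fixed $n$, the factor $2$ in \eqref{eq:double} cannot be decreased, whatever function of $n$ is put in place of $4n^{2}$.

\subsection{Hardness below the doubled threshold}

The number $\cc(\Gamma)$ is the chromatic number of the complement of $\Gamma$. We use the inapproximability of the chromatic number, due to Feige and Kilian~\cite{Feige1998} and derandomized by Zuckerman~\cite{Zuckerman2007}, in the following form.

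\begin{theorem}[\cite{Zuckerman2007}]\label{thm:zuck}
Fix $0<\eta<1/2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm distinguishes the graphs $H$ on $q$ vertices with $\cc(H)\le q^{\eta}$ from those with $\cc(H)\ge q^{1-\eta}$.
\end{theorem}

We cannot apply Proposition~\ref{prop:graph} directly to $H$, because the term $|U|$ may hide the entire gap. We need hard graphs that have very small rectangle covers. Graph products are a classical tool for proving inapproximability~\cite{Garey1976,Berman1992}. In the lexicographic power of $H$, two words are adjacent if their first differing letters are adjacent. The obvious rectangle cover records the common prefix of the words and is too large. We therefore record only a hash value of the prefix. Collisions create additional edges, and the main task is to show that these edges do not create large cliques.

Fix an integer $c\ge3$ and put $k=c^{2}$. Let $H$ be a graph on $[q]=\{1,\dots,q\}$, and let $P$ be a prime with $(8q)^{c}<P\le2(8q)^{c}$. For $\bm{g}\in(\mathbb{Z}/P\mathbb{Z})^{k}$ and $v\in[q]^{k}$, define
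\begin{align*}
  h_{j}(v)=\sum_{l=1}^{j-1}g_{j-l}\,v_{l}\bmod P,\qquad j=1,\dots,k.
\end{align*}
The property below is that of a tree code in the sense of Schulman~\cite{Schulman1996}, and its proof is the standard argument for random convolutional codes. Intervals denote sets of integers.

\begin{lemma}\label{lem:code}
In time polynomial in $q$, we can find $\bm{g}$ with the following property. If $v,v'\in[q]^{k}$ first differ in coordinate $i$, then
\begin{align*}
  |\{j\in(i,i']\mid h_{j}(v)=h_{j}(v')\}|\le(i'-i)/c\qquad\text{for all } i'\in(i,k].
\end{align*}
\end{lemma}

\begin{proof}
Put $L=i'-i$ and $z_{l}=v_{i+l-1}-v'_{i+l-1}$ for $1\le l\le L$. Then
\begin{align*}
  h_{i+l}(v)-h_{i+l}(v')=z_{1}g_{l}+z_{2}g_{l-1}+\dots+z_{l}g_{1},\qquad 1\le l\le L.
\end{align*}
Since $z_{1}\not\equiv0\pmod P$, this triangular system is invertible. For uniformly random $\bm{g}$, the $L$ differences are therefore independent and uniform. The probability that more than $L/c$ of them vanish is at most $2^{L}P^{-L/c}\le(4q)^{-L}$. This event depends only on $(z_{1},\dots,z_{L})$, for which there are at most $(2q)^{L}$ choices. The total probability of failure is at most $\sum_{L=1}^{k}2^{-L}<1$. As $c$ and $k$ are constants, an exhaustive search for $\bm{g}$ takes polynomial time.
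\end{proof}

Fix such a vector $\bm{g}$. We define a graph $\Gamma$ on $[q]^{k}$ by joining $v$ and $v'$ if there is a coordinate $j$ such that
\begin{align}
  h_{j}(v)=h_{j}(v')\quad\text{and}\quad v_{j},v'_{j}\text{ are adjacent in }H. \label{eq:adj}
\end{align}
The ordered pairs satisfying \eqref{eq:adj} with prescribed $j$, $h_{j}(v)$ and $v_{j}$ form a rectangle. Hence, $\Gamma$ has a rectangle cover with
\begin{align}
  |U|=kPq=O(q^{c+1}). \label{eq:cover}
\end{align}
Two words have equal hash values at the first coordinate where they differ. Thus, a product of $k$ cliques of $H$ is a clique of $\Gamma$, and
\begin{align}
  \cc(\Gamma)\le\cc(H)^{k}. \label{eq:yes}
\end{align}

For the opposite direction, we use the theorem of Motzkin and Straus~\cite{Motzkin1965}: if all cliques of a graph have at most $\omega$ vertices, then two independent vertices drawn from the same distribution are adjacent with probability at most $1-1/\omega$.

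\begin{proposition}\label{prop:clique}
Let $\Lambda\subset[q]$ and $\omega\ge1$. Suppose that all cliques of $H$ contained in $\Lambda$ have at most $\omega$ vertices. Then all cliques of $\Gamma$ contained in $\Lambda^{k}$ have at most $(2k\omega)^{2k}q^{c}$ vertices.
\end{proposition}

\begin{proof}
Put $\beta=2k\omega$. We shrink a nonempty clique $Q\subset\Lambda^{k}$ to a single word in stages $i=1,\dots,k$. During stage $i$, the first $i-1$ coordinates are constant on $Q$. We also maintain a set $J$ of coordinates, initially empty, such that both $v_{j}$ and $h_{j}(v)$ are constant on $Q$ for every $j\in J$. In stage $i$, we distinguish two cases.

\emph{Case 1: some value of $v_{i}$ occurs in at least $|Q|/\beta$ words of $Q$.} We keep only these words and finish the stage.

\emph{Case 2: there is no such value.} Draw $v$ and $v'$ independently and uniformly from $Q$. The letters $v_{i}$ and $v'_{i}$ are adjacent with probability at most $1-1/\omega$, and equal with probability at most $1/\beta\le1/(2\omega)$. Hence, they are distinct and non-adjacent with probability at least $1/(2\omega)$. In this event, $v$ and $v'$ are distinct members of a clique, so \eqref{eq:adj} holds for some $j\ne i$. Since $v_{j}\ne v'_{j}$, we have $j>i$ and $j\notin J$.

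It follows that, for some fixed $j>i$ with $j\notin J$, the probability of $h_{j}(v)=h_{j}(v')$ is at least $1/\beta$. Therefore, $h_{j}$ is constant on a subset $Q'\subset Q$ with $|Q'|\ge|Q|/\beta$. We add $j$ to $J$. Because we are not in Case 1, two words of $Q'$ differ in coordinate $i$. This is their first difference, and their hash values agree at all coordinates in the enlarged set $J$. By Lemma~\ref{lem:code}, at this moment we have
\begin{align}
  |J\cap(i,i']|\le(i'-i)/c\qquad\text{for all } i'\in(i,k]. \label{eq:sparse}
\end{align}
We replace $Q$ by the set of words in $Q'$ having a most frequent value of $v_{j}$, and repeat stage $i$. The size of $Q$ has decreased by a factor of at most $\beta q$.

Case 2 enlarges $J$, so the process terminates. Case 1 occurs exactly $k$ times. Thus, the original clique has at most $\beta^{k}(\beta q)^{|J|}$ vertices, where $J$ now denotes the final set.

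We show $|J\cap[1,i']|\le i'/c$ by induction on $i'$. There is nothing to prove if this set is empty. Otherwise, consider its element that was added last, and let $i$ be the stage in which this happened. Then $i<i'$. Since $J\cap[1,i']$ did not change afterwards, \eqref{eq:sparse} holds for the final set and this value of $i'$. Adding the induction hypothesis $|J\cap[1,i]|\le i/c$ completes the induction. In particular, $|J|\le k/c=c\le k$, which gives the bound.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $0<\delta<1/2$ and an integer-valued function $T=T(n)\ge2n$ that is computable in time polynomial in $n$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm distinguishes the following two cases for $A\in\{0,-1,-T,\varepsilon\}^{n\times n}$:
\begin{enumerate}[(a)]
\item $\kappa_{T}(A)\le n^{\delta}$;
\item $\rk(A^{\otimes(2T-1)})\ge n^{1-\delta}$, and hence $\kappa_{2T-1}(A)\ge n^{1-\delta}$.
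\end{enumerate}
\end{theorem}

\begin{proof}
Choose an integer $c>4/\delta$, and apply Theorem~\ref{thm:zuck} with $\eta=1/c$. From $H$, we construct $\Gamma$, its rectangle cover, and $A=A(\Gamma,T(n))$ in polynomial time. By \eqref{eq:cover}, we have $n=q^{k}+kPq=\Theta(q^{k})$. Here and below, the implied constants depend only on $c$.

If $\cc(H)\le q^{1/c}$, then Proposition~\ref{prop:graph}, \eqref{eq:cover} and \eqref{eq:yes} give
\begin{align*}
  \kappa_{T}(A)\le q^{c}+O(q^{c+1})=O(n^{2/c}).
\end{align*}

Suppose that $\cc(H)\ge q^{1-1/c}$, and put $\omega=2q^{1/c}$. Remove cliques with more than $\omega$ vertices from $H$ as long as possible, and let $\Lambda$ be the set of remaining vertices. At most $q/\omega=q^{1-1/c}/2$ cliques are removed. Together with the singletons in $\Lambda$, they cover $H$, so $|\Lambda|\ge q^{1-1/c}/2$. Propositions~\ref{prop:graph} and~\ref{prop:clique} give
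\begin{align*}
  \rk(A^{\otimes(2T-1)})\ge\cc(\Gamma)\ge\frac{|\Lambda|^{k}}{(2k\omega)^{2k}q^{c}}=\Omega(q^{k-4c})=\Omega(n^{1-4/c}).
\end{align*}
Since $4/c<\delta$, the two cases for $H$ lead to (a) and (b), respectively, for all sufficiently large $q$. The finitely many smaller graphs can be treated directly.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $0<\delta<1$ and a function $T=T(n)$ as in Theorem~\ref{thm:hard}. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every $A\in(\mathbb{Z}\cup\{\varepsilon\})^{n\times n}$ with $\kappa_{T}(A)<\infty$, a CSR expansion with threshold $2T-1$ and size at most $n^{1-\delta}\kappa_{T}(A)$.
\end{corollary}

\begin{proof}
Use the matrices constructed in Theorem~\ref{thm:hard} with $\delta/3$ in place of $\delta$. The output would have size at most $n^{1-2\delta/3}$ in case (a), and at least $n^{1-\delta/3}$ in case (b).
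\end{proof}

Taking $T=2n^{2}$, we see that Nishida's algorithm already has the best possible approximation ratio for its threshold, up to a factor $n^{\delta}$. Taking $T=2^{n}$, we see that the threshold in Theorem~\ref{thm:prune} cannot be replaced by $\alpha T+n^{O(1)}$ with a constant $\alpha<2$, even if we allow any polynomial running time and a loss of $n^{1-\delta}$ in the size. Both conclusions assume $\mathrm{P}\ne\mathrm{NP}$.

\subsection{Example}

Let $n=2^{d}+2d$, $T=2n^{2}$ and $A=A(\Gamma_{d},T)$. An elementary circuit other than a loop has smaller weight than the set of loops at its nodes. Hence, the MMCS consists of $\emptyset$, the set of loops in $U$, and the set of all loops. The characteristic polynomial is
\begin{align*}
  \chi_{A}(\lambda)=(\lambda\oplus0)^{\otimes 2d}\otimes(\lambda\oplus(-1))^{\otimes 2^{d}}.
\end{align*}
All $n$ loops are quasi-critical, so the expansion of Section 3 has size $n$. For $T\le t<2T$, property ($*$) shows that the repeated loop is the only optimal path for each diagonal entry. By Proposition~\ref{prop:csr}(a), no term can be deleted in this range. Nevertheless, Proposition~\ref{prop:graph} gives
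\begin{align*}
  \kappa_{2n^{2}}(A)\le2d+1\le2\log_{2}n+1.
\end{align*}

For $d=1$, we have $n=4$ and $T=32$. Listing the nodes of $U$ first, we obtain
\begin{align*}
  A=\begin{pmatrix}
  0&\varepsilon&\varepsilon&0\\
  \varepsilon&0&0&\varepsilon\\
  -32&\varepsilon&-1&\varepsilon\\
  \varepsilon&-32&\varepsilon&-1
  \end{pmatrix},\qquad
  A^{\otimes t}=\begin{pmatrix}
  0&-32&-32&0\\
  -32&0&0&-32\\
  -32&-64&f(t)&-32\\
  -64&-32&-32&f(t)
  \end{pmatrix}
\end{align*}
for $t\ge8$, where $f(t)=\max(-t,-64)$. The terms in the proof of Proposition~\ref{prop:graph}, together with Lemma~\ref{lem:fool} applied to the diagonal, show that
\begin{align*}
  \kappa_{t}(A)=\begin{cases}4&(8\le t<32),\\ 3&(32\le t<64),\\ 2&(t\ge64).\end{cases}
\end{align*}
The two terms with growth rate $-1$ can be replaced by a single term of size $1$ from the exponent $T$ on, whereas they can be deleted only from $2T$ on. For a general graph $\Gamma$, choosing which of these terms to combine between the two exponents is the clique cover problem.

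\section{Concluding remarks}

We compared the CSR expansion obtained from the characteristic polynomial with all expansions of the same matrix. If the threshold is relaxed from $T$ to $2T+4n^{2}$, deleting terms is enough to match every expansion with threshold $T$. Below $2T$, exponentially smaller expansions may exist, and their size cannot be approximated within $n^{1-\delta}$ in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

Two questions remain. First, we do not know where between $2T-1$ and $2T+4n^{2}$ the problem becomes tractable, so the transition is located sharply only when $T$ is large compared with $n^{2}$. Second, the hard matrices in Theorem~\ref{thm:hard} have polynomially large $\kappa_{T}(A)$, and we leave open whether $\kappa_{2n^{2}}(A)\le k$ can be decided in polynomial time for fixed $k$.

\end{document}
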